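# On Closed-form H-infinity Control with Noisy and Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergeling, Pates and Rantzer gave a closed-form $H_\infty$ optimal control law for systems $Mx=Nu+w$ in which $x$ is measured exactly, and left output feedback open. We extend their theorem to measurements $y=Cx+v$, for rational systems that are strictly proper from $u$ to $y$. First, an explicit static gain is optimal under criteria that reduce to theirs when the noise vanishes. Second, if the Hermitian part of $M$ is bounded below in the right half-plane, one formula combines any stabilizing state feedback and observer into a stabilizing controller with an explicit performance bound. No better bound is possible in terms of the same data. If $M$ is positive real and the two gains are optimal, this controller is within a factor $1+\sqrt2$ of optimal. Third, for stabilizable and detectable systems with a symmetric negative semidefinite state matrix, we give an optimal controller that is explicit up to one scalar. For these systems, a controller whose realization inherits the sparsity of the plant is within a factor $\sqrt2$ of optimal.

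## 1 Introduction

General $H_\infty$ synthesis [8, 9] produces its controllers numerically, and they seldom reflect the structure of the plant. For a large network, a formula in the system matrices is more useful, since it shows which signals have to be exchanged.

Lidström and Rantzer [3] found such a formula for state feedback when the state matrix is symmetric and Hurwitz. Bergeling, Pates and Rantzer [1, 2] extended it to systems $M(s)x=N(s)u+w$. Their gain solves a least-squares problem at one frequency, and it is optimal if it stabilizes the system and the closed-loop gain peaks at that frequency. Related formulas are known for infinite-dimensional systems [4] and positive systems [5]. For relaxation systems and other passive networks, closed-form output feedback laws are available when actuators and sensors share the same ports [6, 7].

The theorem of [1] requires exact measurement of the whole regulated vector $x$. That paper ends with two questions. Does optimal output feedback also have a closed form? If that form is complicated, are there nearly optimal controllers with the sparsity of the state feedback law? Inserting an observer does not settle the matter: Example 2 below shows that the loss can be arbitrarily large, even for a scalar plant.

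We address both questions, with no relation assumed between actuators and sensors.

- Theorem 1 extends the theorem of [1] to noisy, partial measurements, with criteria of the same kind.
- Theorem 2, the main result, needs no test on the output feedback loop. When the Hermitian part of $M$ is bounded below, it gives a closed-form controller together with the best possible bound in terms of that lower bound and the state feedback and observer norms.
- Theorem 3 solves the output feedback problem exactly for symmetric negative semidefinite state matrices. Corollaries 2 and 3 give sparse, nearly optimal controllers for this class.

As an illustration, consider a network of buffers with one flow $u_{ij}=-u_{ji}$ on each link,

$$\dot x_i=-a_ix_i+\sum_{j\sim i}u_{ij}+w_i,\qquad y_i=c_ix_i+v_i,\qquad a_i>0 .$$

A buffer without a sensor has $c_i=0$. With two explicit constants $\alpha,\beta>0$, let $u_{ij}=p_j-p_i$, where

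$$a_i(a_i+\alpha+\beta)(\dot p_i+a_ip_i)=\alpha\beta(\alpha+\beta)p_i+(a_i+\beta)\sum_{j\sim i}u_{ij}+c_i\big(y_i-c_i(a_i+\alpha)p_i\big). \tag{1}$$

This controller has one state per buffer, and only neighbours communicate. On every graph, its $H_\infty$ norm from $(w,v)$ to $(x,u)$ is at most $\sqrt2$ times that of the best centralized controller.

Exact optimality is obtained only under the criteria of Theorem 1 or for the symmetric class. Theorem 2 is a guarantee of near-optimality. Throughout, sparsity refers to the equations that realize a controller, and not to its transfer matrix.

### 1.1 Outline

Section 2 states the two general theorems. Section 3 treats classes for which nothing has to be checked. Section 4 proves sharpness and describes the setups covered. Section 5 relates the results to earlier methods.

### 1.2 Notation and preliminaries

The Euclidean norm is $|\cdot|$, with $|(a,b)|^2=|a|^2+|b|^2$, and the spectral norm is $\|\cdot\|$. The proper, stable, real rational matrices form $RH_\infty$, and $\|G\|_\infty=\infty$ if $G\notin RH_\infty$. If a real rational $G$ satisfies $\|G(s)\|\le\gamma$ at all but finitely many points of the open right half-plane, then $G\in RH_\infty$ and $\|G\|_\infty\le\gamma$. Signals and their Laplace transforms are denoted by the same letters.

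## 2 A recipe for closed-form $H_\infty$ output feedback

Consider the system

$$M(s)x=N(s)u+w,\qquad y=C(s)x+v, \tag{2}$$

where $M,N,C$ are real rational, $M$ is square and invertible, and $H=CM^{-1}N$ is strictly proper. State-space models have $M=sI-A$, $N=B$ and constant $C$.

A controller is a proper real rational $F$, acting by $u=Fy$. Let $T_F$ be the closed-loop transfer matrix from $(w,v)$ to $(x,u)$. We call $F$ stabilizing if $T_F\in RH_\infty$, and study

$$\gamma_{\rm opt}=\inf_F\|T_F\|_\infty . \tag{3}$$

The associated state feedback and estimation problems concern

$$\Phi_K=\begin{bmatrix}I\\K\end{bmatrix}(M-NK)^{-1},\qquad \Psi_L=(M-LC)^{-1}\begin{bmatrix}I&L\end{bmatrix}.$$

Let $\gamma_c^{\rm opt}$ and $\gamma_f^{\rm opt}$ be the infima of $\|\Phi_K\|_\infty$ and $\|\Psi_L\|_\infty$ over real rational $K$ and $L$. Given $\omega_0\in\mathbb R$ such that $j\omega_0$ is not a pole of $M$, $N$ or $C$, write $M_0,N_0,C_0$ for their values there, and set

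$$G_c=M_0M_0^*+N_0N_0^*,\qquad G_f=M_0^*M_0+C_0^*C_0 .$$

Theorem 1 of [1] concerns the first of the gains

$$K=-N_0^*M_0^{-*},\qquad L=-M_0^{-*}C_0^* . \tag{4}$$

It states that if $K$ is real, $(M-NK)^{-1}\in RH_\infty$ and $\|\Phi_K(j\omega)\|$ is maximal at $\omega_0$, then $K$ is optimal, with value $\lambda_{\min}(G_c)^{-1/2}$. Transposition gives the same statement for $L$. The lower bound used there carries over to (3).

**Lemma 1.** *We have $\gamma_{\rm opt}\ge\gamma_c^{\rm opt}\ge\lambda_{\min}(G_c)^{-1/2}$ and $\gamma_{\rm opt}\ge\gamma_f^{\rm opt}\ge\lambda_{\min}(G_f)^{-1/2}$.*

*Proof.* The first block column of $T_F$ is $\Phi_{FC}$, and its first block row is $\Psi_{NF}$. The remaining bounds follow by evaluating $[M\ \ {-N}]\Phi_K=I$ and $\Psi_L\left[\begin{smallmatrix}M\\-C\end{smallmatrix}\right]=I$ at $j\omega_0$. ∎

**Theorem 1.** *Let $\delta>0$ satisfy $\delta^2=\min\{\lambda_{\min}(G_c),\lambda_{\min}(G_f)\}$. Suppose that the inverse in*

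$$F=-N_0^*\big(M_0^*(G_c-\delta^2I)+C_0^*C_0M_0^*\big)^{-1}C_0^* \tag{5}$$

*exists and that $F$ is real. If $F$ is stabilizing and $\|T_F(j\omega)\|$ is maximal at $\omega_0$, then $F$ solves (3), and $\gamma_{\rm opt}=1/\delta$.*

**Remark 1.** For $C=\nu^{-1}I$, the law (5) reads

$$u=-N_0^*\big(I+\nu^2(G_c-\delta^2I)\big)^{-1}M_0^{-*}(x+\nu v).$$

At $\nu=0$, the gain, the criteria and the value are those of [1].

The criteria of Theorem 1 may fail, and then it says nothing. The next result has no such criteria. It assumes instead that, for some $\sigma\in\mathbb R$,

$$M(s)+M(s)^*\succeq2\sigma I\qquad\text{for }\operatorname{Re}s>0 . \tag{6}$$

Every state-space model satisfies (6), with $2\sigma=\lambda_{\min}(-A-A^T)$. For $\sigma=0$, condition (6) says that $M$ is positive real.

**Theorem 2.** *Assume (6). Let $K$ and $L$ be real rational, with $\|\Phi_K\|_\infty\le\gamma_c$ and $\|\Psi_L\|_\infty\le\gamma_f$, where $\sigma\gamma_c<1$ and $\sigma\gamma_f<1$. Let $\gamma$ be the positive root of*

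$$(\gamma-\gamma_c)(\gamma-\gamma_f)=2\gamma_c\gamma_f(1-\sigma\gamma). \tag{7}$$

*With $\delta=1/\gamma$, $\delta_c=1/\gamma_c$ and $\delta_f=1/\gamma_f$, define*

$$\kappa=\frac{\delta_c^2-\delta^2}{2(\delta_c-\sigma)},\qquad \lambda=\frac{\delta_f^2-\delta^2}{2(\delta_f-\sigma)},\qquad \mu=\kappa+\lambda-2\sigma,$$

$$F=-K\Big(M-NK-LC+\tfrac1\mu(M-LC-\lambda I)(M-NK-\kappa I)\Big)^{-1}L . \tag{8}$$

*(a) $F$ is well defined, proper and stabilizing, and $\|T_F\|_\infty\le\gamma$.*

*(b) If $\sigma\ge0$, then*

$$\gamma\le(1+\sqrt2)\max\{\gamma_c,\gamma_f\},\qquad \gamma\le\max\{\gamma_c,\gamma_f\}+2\min\{\gamma_c,\gamma_f\}.$$

*If in addition $\gamma_c=\gamma_c^{\rm opt}$ and $\gamma_f=\gamma_f^{\rm opt}$, then $\|T_F\|_\infty\le(1+\sqrt2)\gamma_{\rm opt}$.*

*(c) For every admissible triple $(\sigma,\gamma_c,\gamma_f)$, there are systems with these data for which $\gamma_{\rm opt}$ is arbitrarily close to $\gamma$. They can be chosen so that both gains (4) satisfy the criteria of [1] at $\omega_0=0$, with optimal values $\gamma_c$ and $\gamma_f$.*

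The conditions $\sigma\gamma_c<1$ and $\sigma\gamma_f<1$ can always be met by decreasing $\sigma$. By (7), $\gamma\to\gamma_c$ as $\gamma_f\to0$, so the state feedback value is recovered as the sensors improve.

**Remark 2.** The controller (8) is realized by

$$\begin{aligned}Mp&=Nu+\kappa p+\mu(\hat x-p),\qquad u=Kp,\\ M\hat x&=Nu+L(C\hat x-y)+\lambda(\hat x-p).\end{aligned} \tag{9}$$

Indeed, the first line gives $\hat x-p=\mu^{-1}(M-NK-\kappa I)p$. The second line then becomes $\Delta p=-Ly$, where $\Delta$ is the matrix inverted in (8). Thus a copy of the state feedback loop and an observer are coupled through three scalars, and no new links are introduced.

**Example 1.** Take $M=(s+2)^2$ and $N=s+1$, as in [1, Example 2], and let $C=c$ with $c^2\ge17/16$. At $\omega_0=0$ we get $\delta^2=17$ and $F=-1/(4c)$. The closed-loop denominator $d=s^2+\frac{17}4s+\frac{17}4$ is stable. On the imaginary axis, $|\det T_F|=|F/d|\le1/17$ and

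$$|d|^2\det(I-17T_FT_F^*)=\Big(1-\frac{17}{16c^2}\Big)\omega^4+\frac{153}{16}\Big(1-\frac1{c^2}\Big)\omega^2\ge0 .$$

Hence $\|T_F(j\omega)\|^2\le1/17$, with equality at $\omega=0$. By Theorem 1, $F$ is optimal, and the noise does not increase the optimal value at all.

**Example 2.** Take $M=s+a$ with $a>0$, and $N=C=1$. The gains (4) are $K=L=-1/a$, and $\gamma_c=\gamma_f=(1+a^2)^{-1/2}<1$. The usual observer-based controller is (8) without the product term. Its closed loop from $v$ to $u$ is

$$-\frac{s+a}{a^2(s+a+1/a)^2}.$$

At $\omega=a+1/a$ this has modulus at least $1/(2a(1+a^2))$, which is unbounded as $a\to0$. With the same gains, (8) achieves less than $1+\sqrt2$ for every $a$.

We now prove the theorems, except for Theorem 2(c), which is proved in Section 4.1.

*Proof of Theorem 1.* By Lemma 1, it suffices to show that $\|T_F(j\omega_0)\|\le1/\delta$. Let $(x,u)=T_F(j\omega_0)(w,v)$. Write $u=-N_0^*p$, where $p$ is the inverse in (5) applied to $C_0^*y$, and let $e=x-M_0^*p$. The loop equations become

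$$w=G_cp+M_0e,\qquad M_0^*(G_c-\delta^2I)p=C_0^*(C_0e+v).$$

Moreover, $|(x,u)|^2=p^*G_cp+2\operatorname{Re}(e^*M_0^*p)+|e|^2$. Expanding $|w|^2$ and using the second loop equation gives

$$|(w,v)|^2-\delta^2|(x,u)|^2=p^*G_c(G_c-\delta^2I)p+e^*(G_f-\delta^2I)e+|C_0e+v|^2\ge0 .\qquad∎$$

*Proof of Theorem 2(a) and (b).* The proof of (a) has three steps.

*Step 1: the constants.* Equation (7) says that $\delta$ is the positive zero of

$$h(t)=t^2+(\delta_c+\delta_f-2\sigma)t-\delta_c\delta_f .$$

We have $h(0)<0$ and $h(\sigma)=-(\delta_c-\sigma)(\delta_f-\sigma)<0$. Also $h(\delta_c)=2\delta_c(\delta_c-\sigma)>0$, and likewise $h(\delta_f)>0$. Hence

$$\max\{\sigma,0\}<\delta<\min\{\delta_c,\delta_f\}.$$

It follows that $0<\kappa<(\delta_c+\delta)/2<\delta_c$, and likewise $0<\lambda<\delta_f$. Since $h(\delta)=0$,

$$(\delta_c^2-\delta^2)(\delta_f^2-\delta^2)=(\delta_c\delta_f-\delta^2)^2-\delta^2(\delta_c-\delta_f)^2=4\delta^2(\delta_c-\sigma)(\delta_f-\sigma).$$

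Thus $\kappa\lambda=\delta^2$, and so $\mu\ge2(\delta-\sigma)>0$. The definitions of $\kappa$ and $\lambda$ now give

$$(\delta_c-\kappa)^2=\kappa\mu,\qquad(\delta_f-\lambda)^2=\lambda\mu . \tag{10}$$

*Step 2: the gain inequality.* Fix $s$ with $\operatorname{Re}s>0$, outside the finite set where $M,N,C,K$ or $L$ has a pole or where $M$, $M-NK$ or $M-LC$ is singular. Take any vectors satisfying (2) and (9) at $s$, and put

$$\eta=\hat x-p,\qquad e=x-\hat x,\qquad \xi=x-p=e+\eta .$$

Then

$$(M-NK)p=\kappa p+\mu\eta,\qquad (M-LC)e=(w-\lambda\xi)+\lambda e+Lv,\qquad M\xi=w-\kappa p-\mu\eta .$$

The bounds on $\Phi_K$ and $\Psi_L$, applied to the first two equations, give

$$\delta_c|(p,u)|\le|\kappa p+\mu\eta|\le\kappa|(p,u)|+\mu|\eta|,\qquad \delta_f|e|\le|(w-\lambda\xi,v)|+\lambda|e| . \tag{11}$$

By (10), these imply

$$\kappa|(p,u)|^2\le\mu|\eta|^2,\qquad \lambda\mu|\xi-\eta|^2\le|w-\lambda\xi|^2+|v|^2 . \tag{12}$$

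The third equation and (6) give

$$\operatorname{Re}\xi^*w\ge\sigma|\xi|^2+\kappa\operatorname{Re}\xi^*p+\mu\operatorname{Re}\xi^*\eta . \tag{13}$$

Use the second inequality in (12), then (13), and then the first inequality in (12):

$$\begin{aligned}\lambda^{-1}|(w,v)|^2&\ge\mu|\xi-\eta|^2+2\operatorname{Re}\xi^*w-\lambda|\xi|^2\\&\ge(\mu+2\sigma-\lambda)|\xi|^2+2\kappa\operatorname{Re}\xi^*p+\mu|\eta|^2\\&\ge\kappa\big(|\xi+p|^2+|u|^2\big).\end{aligned}$$

Since $\xi+p=x$ and $\kappa\lambda=\delta^2$, we have shown that

$$\delta|(x,u)|\le|(w,v)| . \tag{14}$$

If $w=v=0$, then also $p=0$. To see this, note that (14) gives $x=0$ and $u=0$, so equality holds throughout the chain above. Equality in (13) gives $\operatorname{Re}p^*Mp=\sigma|p|^2$. Equality in the first part of (12) forces equality in the first part of (11). Hence $\mu\eta=(\delta_c-\kappa)p$, and so $Mp=\delta_cp$. Since $\delta_c>\sigma$, we get $p=0$.

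*Step 3: well-posedness.* Let $s$ be real and so large that $\|H(s)\|\le\delta/2$. Given any solution of $\Delta p=-Ly$, set

$$u=Kp,\qquad w=0,\qquad x=M^{-1}Nu,\qquad v=y-Hu .$$

With $\hat x$ defined by the first line of (9), these vectors satisfy (2) and (9). Hence (14) gives $\delta|u|\le2|y|$.

For $y=0$, it follows that $u=0$ and $v=0$, and therefore $p=0$. So $\Delta$ is invertible. For general $y$, it follows that $\|F(s)\|\le2/\delta$, so $F$ is proper. Finally, (14) gives $\|T_F(s)\|\le\gamma$ at all but finitely many points of the right half-plane. This proves (a).

For (b), assume by symmetry that $\gamma_c\ge\gamma_f$. We have $\gamma>\gamma_c$ and $(\gamma-\gamma_c)(\gamma-\gamma_f)\le2\gamma_c\gamma_f$. Bounding the second factor below by $\gamma-\gamma_c$ gives $\gamma\le(1+\sqrt2)\gamma_c$. If $\gamma>\gamma_c+2\gamma_f$, the product would exceed $2\gamma_f(\gamma_c+\gamma_f)$, which is impossible. The last claim follows from Lemma 1. ∎

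For a state-space model with constant $K$ and $L$, Step 2 is valid at every $s$ with $\operatorname{Re}s\ge0$. The realization (9) then has no hidden unstable modes.

## 3 Important cases

In this section $N=B$ and $C$ are arbitrary constant matrices, and $\omega_0=0$.

### 3.1 Dissipative state matrices

If $A+A^T\prec0$, there is $\theta\in[0,\pi/2)$ such that $|\arg(-z^*Az)|\le\theta$ for all complex $z\ne0$. For symmetric $A$ one can take $\theta=0$. The gains (4) can then be used without checking the criteria of [1].

**Corollary 1.** *Let $M=sI-A$, with $A$ and $\theta$ as above. Apply Theorem 2 with $K=B^TA^{-T}$, $L=A^{-T}C^T$, $\sigma=0$ and*

$$\delta_c=\lambda_{\min}(AA^T+BB^T)^{1/2}\cos\theta,\qquad \delta_f=\lambda_{\min}(A^TA+C^TC)^{1/2}\cos\theta .$$

*Then $F$ is stabilizing and $\|T_F\|_\infty\le(1+\sqrt2)\gamma_{\rm opt}/\cos\theta$.*

*Proof.* We have $\Phi_K=-\left[\begin{smallmatrix}A^T\\B^T\end{smallmatrix}\right](G_c-sA^T)^{-1}$. Let $\operatorname{Re}s\ge0$, $w=(G_c-sA^T)p$ and $g=p^*G_cp$. Then $p^*w=g+\zeta$, where $\zeta=-sp^*A^Tp$ lies in the sector $|\arg\zeta|\le\pi/2+\theta$. The distance from $-g$ to this sector is $g\cos\theta$. Hence

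$$g\cos\theta\le|p||w|\le\lambda_{\min}(G_c)^{-1/2}g^{1/2}|w| .$$

Thus $G_c-sA^T$ is invertible. Since $|\Phi_Kw|^2=g$, we also get $\|\Phi_K\|_\infty\le1/\delta_c$. Transposition gives $\|\Psi_L\|_\infty\le1/\delta_f$. Now apply Theorem 2 and Lemma 1. ∎

### 3.2 Symmetric state matrices

For the rest of this section, let $M=Es+S$, where $E\succ0$ and $S\succeq0$ are symmetric. Then $G_c=S^2+BB^T$ and $G_f=S^2+C^TC$. Put

$$\delta_c=1/\gamma_c=\lambda_{\min}(G_c)^{1/2},\qquad \delta_f=1/\gamma_f=\lambda_{\min}(G_f)^{1/2}.$$

We assume that both numbers are positive. This is equivalent to stabilizability and detectability, and it is automatic when $S\succ0$.

**Lemma 2.** *Let $\delta>0$, and let $P$ and $Q$ be real symmetric matrices that commute with $E$ and satisfy*

$$(P-S)^2\preceq G_c-\delta^2I,\qquad (Q-S)^2\preceq G_f-\delta^2I,\qquad \begin{bmatrix}P&\delta I\\\delta I&Q\end{bmatrix}\succeq0 . \tag{15}$$

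*Then*

$$F=-B^T\Big((QP-\delta^2I)Es+QSP+\delta^2(S-P-Q)+QBB^T+C^TCP\Big)^{-1}C^T \tag{16}$$

*is proper and stabilizing, and $\|T_F\|_\infty\le1/\delta$. If the pencil in (16) is singular, $F$ is understood as the limit of (16) when $\delta$ is approached from below with $P$ and $Q$ fixed. This limit exists.*

*Proof.* Suppose first that $QP-\delta^2I$ is invertible, so that $F$ is strictly proper. Write $u=-B^Tp$, where $p$ is the inverse in (16) applied to $C^Ty$, and let $e=x-Pp$. The loop equations give

$$\begin{aligned}sE(Pp+e)&=w-Se-(SP+BB^T)p,\\ sE(Qe+\delta^2p)&=Qw-(QS+C^TC)e+\delta^2(S-P-Q)p-C^Tv .\end{aligned}$$

Multiply the first equation by $\delta^2p^*$ and the second by $e^*$, add, and take twice the real part. The left side becomes $2V\operatorname{Re}s$, where $V\ge0$ is the quadratic form of the block matrix in (15), evaluated at $(\delta E^{1/2}p,E^{1/2}e)$. Completing squares gives

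$$\begin{aligned}|(w,v)|^2-\delta^2|(x,u)|^2={}&2V\operatorname{Re}s+|w-\delta^2p-Qe|^2+|v+Ce|^2\\&+\delta^2p^*\big(G_c-\delta^2I-(P-S)^2\big)p\\&+e^*\big(G_f-\delta^2I-(Q-S)^2\big)e .\end{aligned}$$

All terms on the right are nonnegative for $\operatorname{Re}s\ge0$. If $w=v=0$, then $x=0$ and $\delta^2p+Qe=0$. Hence $(QP-\delta^2I)p=0$, and so $p=0$. The closed loop is therefore internally stable, and $\|T_F\|_\infty\le1/\delta$.

In general, (15) implies that $P,Q\succ0$ and that all eigenvalues of $QP$ are at least $\delta^2$. The first case thus applies with any $t\in(0,\delta)$ in place of $\delta$. The resulting closed loop $T_t(s)$ is rational in $(t,s)$ and bounded by $1/t$ in the right half-plane. Hence no reduced denominator of its entries contains the factor $t-\delta$. As $t\uparrow\delta$, it therefore converges, for all but finitely many $s$, to a rational $T$ with $\|T\|_\infty\le1/\delta$.

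A controller is recovered from the lower right block $T_{22}$ of its closed loop as $T_{22}(I+HT_{22})^{-1}$. Since $H$ is strictly proper, the controllers converge to a proper $F$ with $T_F=T$. This $F$ equals (16) when the pencil is regular. ∎

For $0\le\delta\le\min\{\delta_c,\delta_f\}$, define

$$P_\delta=S+(G_c-\delta^2I)^{1/2},\qquad Q_\delta=S+(G_f-\delta^2I)^{1/2}.$$

**Theorem 3.** *Let $E=I$, and let $\delta_*$ be the largest $\delta\in(0,\min\{\delta_c,\delta_f\}]$ such that*

$$\begin{bmatrix}P_\delta&\delta I\\\delta I&Q_\delta\end{bmatrix}\succeq0 . \tag{17}$$

*Then $\gamma_{\rm opt}=1/\delta_*$, and (16) with $\delta=\delta_*$, $P=P_{\delta_*}$ and $Q=Q_{\delta_*}$ solves (3). In particular, the state feedback value $\gamma_c$ is attainable by output feedback if and only if $\delta_f\ge\delta_c$ and (17) holds at $\delta=\delta_c$.*

*Proof.* The matrices $P_\delta$ and $Q_\delta$ are continuous and decreasing in $\delta$, and positive definite at $\delta=0$. So (17) holds exactly on an interval with right endpoint $\delta_*>0$, and at that endpoint. Lemma 2 shows that the stated controller achieves $1/\delta_*$.

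Conversely, suppose that $\|T_F\|_\infty<1/\delta$ for some $F$. With a minimal realization of $F$, the closed loop from $(w,v)$ to $(x,u)$ is minimal by the PBH test, and hence internally stable.

We use the solvability theorem of Gahinet and Apkarian [9]. For the present plant, after taking Schur complements and scaling its two variables by $\delta$, it says the following. An internally stabilizing controller with norm below $1/\delta$ exists only if there are symmetric $P$ and $Q$ that satisfy the last inequality in (15) and

$$P^2-SP-PS+\delta^2I\prec BB^T,\qquad Q^2-SQ-QS+\delta^2I\prec C^TC .$$

The first of these is $(P-S)^2\prec G_c-\delta^2I$. Hence $\delta<\delta_c$, and since the square root is operator monotone,

$$P-S\preceq\big((P-S)^2\big)^{1/2}\preceq(G_c-\delta^2I)^{1/2}.$$

Thus $P\preceq P_\delta$. In the same way, $\delta<\delta_f$ and $Q\preceq Q_\delta$. Therefore (17) holds, and $\delta\le\delta_*$. ∎

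### 3.3 Sparse controllers

The square roots in Theorem 3 are dense in general. They can be replaced by scalars at a bounded cost.

**Corollary 2.** *Assume $ES=SE$. For $0<\delta\le\min\{\delta_c,\delta_f\}$, put $\alpha=(\delta_c^2-\delta^2)^{1/2}$ and $\beta=(\delta_f^2-\delta^2)^{1/2}$. Let $F$ be given by (16) with $P=S+\alpha I$ and $Q=S+\beta I$.*

*(a) If $\delta=(\gamma_c^2+\gamma_f^2)^{-1/2}$, then $\|T_F\|_\infty\le(\gamma_c^2+\gamma_f^2)^{1/2}\le\sqrt2\,\gamma_{\rm opt}$.*

*(b) Let $\delta=\min\{\delta_c,\delta_f\}$ and $\sigma=\lambda_{\min}(S)$. If $\sigma\big(\sigma+|\delta_c^2-\delta_f^2|^{1/2}\big)\ge\delta^2$, then $F$ solves (3).*

*Proof.* The first two inequalities in (15) hold by the choice of $\alpha$ and $\beta$. The third holds if $(\sigma+\alpha)(\sigma+\beta)\ge\delta^2$, where $\sigma=\lambda_{\min}(S)\ge0$. In case (a), $\alpha=\delta\gamma_f/\gamma_c$ and $\beta=\delta\gamma_c/\gamma_f$, so $\alpha\beta=\delta^2$. In case (b), one of $\alpha$ and $\beta$ vanishes, and the condition is the hypothesis. Apply Lemmas 1 and 2. ∎

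The first bound in (a) cannot be lowered. For the scalar plant $M=s$, $B=\delta_c$, $C=\delta_f$, Theorem 3 gives $\gamma_{\rm opt}^2=\gamma_c^2+\gamma_f^2$.

**Example 3 (Buffer networks).** In the network of the introduction, $E=I$, $S=\operatorname{diag}(a_i)$, $C=\operatorname{diag}(c_i)$, and $B$ is the incidence matrix. With the constants of Corollary 2(a), the controller (16) is exactly (1). Only the scalars $\alpha$ and $\beta$ depend on the network as a whole.

A longer communication range brings the performance arbitrarily close to the optimum.

**Corollary 3.** *Let $E=I$, and suppose that $S$, $BB^T$ and $C^TC$ couple only neighbouring nodes of a graph. Let $\Lambda=\max\{\|G_c\|,\|G_f\|\}$, and let $r\ge1$ be an integer such that*

$$\varepsilon_r=\Lambda\tan^2\frac{\pi}{2r+3}<\gamma_{\rm opt}^{-2}.$$

*Then there is a controller (16) whose pencil couples only nodes at distance at most $4r+1$, and for which*

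$$\|T_F\|_\infty\le(\gamma_{\rm opt}^{-2}-\varepsilon_r)^{-1/2}.$$

*Proof.* Let $\varphi$ be a random angle with the Fejér–Korovkin density, which is proportional to

$$\Big|\sum_{k=0}^{2r+1}\sin\frac{(k+1)\pi}{2r+3}\,e^{jk\varphi}\Big|^2 .$$

This density is an even trigonometric polynomial of degree $2r+1$, and $\rho=\mathbb E\cos\varphi=\cos\frac{\pi}{2r+3}$. The function $g(\vartheta)=\rho^{-1}\mathbb E|\cos(\vartheta+\varphi)|$ is an even, $\pi$-periodic trigonometric polynomial of degree at most $2r+1$. It is therefore a polynomial in $\cos^2\vartheta$ of degree at most $r$. Jensen's inequality gives $g(\vartheta)\ge|\cos\vartheta|$ and

$$g(\vartheta)^2\le\rho^{-2}\big(1-\mathbb E\sin^2(\vartheta+\varphi)\big)\le\rho^{-2}-\sin^2\vartheta=\cos^2\vartheta+\tan^2\frac{\pi}{2r+3}.$$

After scaling, we obtain a polynomial $q$ of degree at most $r$ with $\sqrt t\le q(t)\le\sqrt{t+\varepsilon_r}$ on $[0,\Lambda]$. Set

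$$P=S+q(G_c-\delta_*^2I),\qquad Q=S+q(G_f-\delta_*^2I),\qquad \delta^2=\delta_*^2-\varepsilon_r .$$

The upper bound on $q$ gives the first two inequalities in (15). The lower bound gives $P\succeq P_{\delta_*}$ and $Q\succeq Q_{\delta_*}$, and hence the third. Both $P$ and $Q$ have range at most $2r$, so the pencil has range at most $4r+1$. Lemma 2 and Theorem 3 complete the proof. ∎

The loss does not depend on the number of nodes, except through $\Lambda$ and $\gamma_{\rm opt}$. The realization is in descriptor form, so its implementation involves a sparse linear system.

## 4 Scope of the results

### 4.1 Sharpness of the bound

The obstruction is a pair of right half-plane zeros, one of $N$ and one of $C$. Each is harmless on its own, but together they restrict the closed loop.

*Proof of Theorem 2(c).* Fix $\sigma$ and $\delta_c,\delta_f>\max\{\sigma,0\}$. For small $\varepsilon>0$ and $i\in\{c,f\}$, define

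$$m(s)=\sigma+\varepsilon s+\frac1{s+\varepsilon},\qquad r_i=\delta_i\sqrt{1+\varepsilon^2},$$

$$d_i(s)=\varepsilon s+r_i+\frac{(1+\varepsilon^2)m(0)-r_i}{1+s/\varepsilon^2},\qquad n_i=\frac{d_i-m}{\varepsilon}\in RH_\infty .$$

Choose $a$ with $\max\{\sigma,0\}<a<\min\{\delta_c,\delta_f\}$, and let

$$M=\operatorname{diag}(m,\,s+a),\qquad N=\operatorname{diag}\Big(n_c,\sqrt{\delta_c^2-a^2}\Big),\qquad C=\operatorname{diag}\Big(n_f,\sqrt{\delta_f^2-a^2}\Big).$$

Then (6) holds and $H$ is strictly proper.

We first check the criteria of [1] at $\omega_0=0$. Since $n_i(0)=\varepsilon m(0)$, the first diagonal entries of both gains (4) equal $-\varepsilon$. The corresponding entries of $M-NK$ and $M-LC$ are $d_c$ and $d_f$. For small $\varepsilon$ we have $(1+\varepsilon^2)m(0)>r_i$, so $\operatorname{Re}d_i\ge r_i$ in the closed right half-plane. The first subsystem thus has stable closed loops with norms at most $\gamma_c$ and $\gamma_f$. The second has stable first-order closed loops with norms exactly $\gamma_c$ and $\gamma_f$, attained at zero frequency. So the criteria hold, with the required values.

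By part (a), $\gamma_{\rm opt}\le\gamma$. Suppose that along a sequence $\varepsilon\to0$ there are controllers with $\|T_F\|_\infty\le\gamma_1<\gamma$. The blocks of any closed loop satisfy $MT_{12}=NT_{22}$ and $T_{11}M=I+T_{12}C$. Hence $MT_{11}M-M=NT_{22}C$. If $t_\varepsilon$ denotes the first diagonal entry of $T_{11}$, it follows that

$$\frac{m^2t_\varepsilon-m}{(d_c-m)(d_f-m)} \tag{18}$$

is analytic in the open right half-plane.

Locally uniformly in that half-plane, $d_i\to\delta_i$ and $m\to\zeta=\sigma+1/s$. By Montel's theorem, a subsequence of $t_\varepsilon$ also converges. We regard its limit $t$ as a function of $\zeta$ on the half-plane $\operatorname{Re}\zeta>\sigma$, where $|t|\le\gamma_1$.

The functions (18) converge uniformly on small circles around the points where $\zeta=\delta_c$ and $\zeta=\delta_f$. By the maximum principle they converge inside these circles too. Therefore

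$$\frac{\zeta^2t(\zeta)-\zeta}{(\delta_c-\zeta)(\delta_f-\zeta)}$$

is analytic. This gives $t(\delta_c)=1/\delta_c$ and $t(\delta_f)=1/\delta_f$. If $\delta_c=\delta_f$, it also gives $t'(\delta_c)=-1/\delta_c^2$.

Choose $b$ with $\gamma_1<1/b<\gamma$. The function $bt$ maps the half-plane into the open unit disc, so in particular $b<\min\{\delta_c,\delta_f\}$. If $\delta_c\ne\delta_f$, the Schwarz–Pick lemma gives

$$\frac{b\,|\delta_c-\delta_f|}{\delta_c\delta_f-b^2}\le\frac{|\delta_c-\delta_f|}{\delta_c+\delta_f-2\sigma}.$$

If $\delta_c=\delta_f$, its differential form gives $b/(\delta_c^2-b^2)\le1/(2\delta_c-2\sigma)$. In both cases $h(b)\le0$, with $h$ as in Step 1. Hence $b\le\delta$, contradicting $1/b<\gamma$. Thus $\gamma_{\rm opt}\to\gamma$ as $\varepsilon\to0$. ∎

For $\sigma=0$ and $\gamma_c=\gamma_f$, the ratio between $\gamma_{\rm opt}$ and the least-squares bound therefore comes arbitrarily close to $1+\sqrt2$. Since $\gamma\to\infty$ as $\sigma\to-\infty$, no bound in terms of $\gamma_c$ and $\gamma_f$ alone is possible. The examples have dynamic $N$ and $C$, and sharpness is not claimed within the class of state-space models.

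### 4.2 Problem setups covered

Condition (6) holds for $M=Es-A$ whenever $E\succeq0$. It also holds for the swing model $M=Js+D+Y/s$ with $J,Y\succeq0$ and symmetric $D$. No commutation between these matrices is needed. It fails when $M^{-1}$ has relative degree two, as in Example 1, where Theorem 1 is still available.

Step 2 of the proof of Theorem 2 does not use linearity of $N$ or $K$, because the same signal $Nu$ enters the plant and both lines of (9). Let $M=sI-A$, let $C$ and $L$ be constant, and let $N$ and $K$ be causal maps, for instance a delayed, saturated actuator and a nonlinear feedback. Take zero initial conditions, and write $\|\cdot\|_\tau$ for the norm of $L_2(0,\tau)$. Replace the hypothesis on $\Phi_K$ by

$$\|(p,K(p))\|_\tau\le\gamma_c\|f\|_\tau\qquad\text{whenever}\qquad \dot p=Ap+N(K(p))+f .$$

Then (11)–(14) hold with the norm and inner product of $L_2(0,\tau)$. Every solution of the closed loop on $[0,\tau]$ therefore satisfies $\|(x,u)\|_\tau\le\gamma\|(w,v)\|_\tau$. Existence of solutions is a separate matter and is not asserted.

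## 5 Comparison to other methods

### 5.1 Comparison to the least-squares recipe

The lower bound in Lemma 1 and the principle behind Theorem 1 come from [1]. At one frequency, (3) is a matrix completion problem of the type solved by Parrott [10] and by Davis, Kahan and Weinberger [11]. Formula (5) expresses such a completion in the system data.

Theorems 2 and 3 go beyond this principle, since they apply when the least-squares bound is not attainable. Unlike the output feedback laws in [6, 7], they allow $N$ and $C$ to be chosen independently.

### 5.2 Comparison to general $H_\infty$ synthesis

The classical solution [8] couples control and estimation through a spectral radius condition on two Riccati solutions. Theorem 2 instead takes two finished designs and uses only their norms and the number $\sigma$. To our knowledge, the controller (8) and the sharp bound (7) are new.

Placing copies of plant operators in the controller, and combining their inequalities with scalar multipliers, is an idea from gain-scheduled synthesis [12]. The use of right half-plane zeros as interpolation constraints in Section 4.1 is also classical [13].

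Theorem 3 rests on the general theory. Its necessity part uses [9], and (16) is a version, for inequalities, of the descriptor form of the central controller [8, 14]. The choice $P=S$ is the one behind [3]. What is added here is the explicit evaluation of the optimum, together with the choices of $P$ and $Q$ that give sparse realizations with guarantees.

## 6 Conclusions and future works

The closed-form recipe of [1] extends to noisy and partial measurements. Under (6), a state feedback and an observer can be joined by an explicit formula, and (7) is the exact worst-case price of output feedback. For symmetric negative semidefinite state matrices, both questions raised in [1] have positive answers: there is an explicit optimal controller, and there are sparse controllers close to it in performance.

Two questions are not settled here. One is whether a comparable bound holds, under another structural assumption, for systems of higher relative degree. The other is whether the global scalars in the sparse controllers can be chosen from local information without losing the guarantee.

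## References

[1] C. Bergeling, R. Pates and A. Rantzer. On closed-form H-infinity optimal control and large-scale systems. arXiv:1903.06444, 2019.

[2] C. Bergeling, R. Pates and A. Rantzer. H-infinity optimal control for systems with a bottleneck frequency. *IEEE Trans. Automat. Control*, 66:2732–2738, 2021.

[3] C. Lidström and A. Rantzer. Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix. arXiv:1510.00070, 2015.

[4] C. Bergeling, K. A. Morris and A. Rantzer. Closed-form H-infinity optimal control for a class of infinite-dimensional systems. *Automatica*, 117, 2020.

[5] E. Vladu and A. Rantzer. On decentralized H-infinity optimal positive systems. *IEEE Control Systems Letters*, 7, 2023.

[6] R. Pates, C. Bergeling and A. Rantzer. On the optimal control of relaxation systems. arXiv:1909.07219, 2019.

[7] R. Pates. Passive and reciprocal networks: From simple models to simple optimal controllers. arXiv:2201.12228, 2022.

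[8] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis. State-space solutions to standard $H_2$ and $H_\infty$ control problems. *IEEE Trans. Automat. Control*, 34:831–847, 1989.

[9] P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Control*, 4:421–448, 1994.

[10] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30:311–328, 1978.

[11] C. Davis, W. M. Kahan and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 19:445–469, 1982.

[12] A. Packard. Gain scheduling via linear fractional transformations. *Systems & Control Letters*, 22:79–92, 1994.

[13] G. Zames and B. A. Francis. Feedback, minimax sensitivity, and optimal robustness. *IEEE Trans. Automat. Control*, 28:585–601, 1983.

[14] M. G. Safonov, D. J. N. Limebeer and R. Y. Chiang. Simplifying the $H_\infty$ theory via loop-shifting, matrix-pencil and descriptor concepts. *Int. J. Control*, 50:2467–2488, 1989.
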